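\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mydef}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Vt}{V^{\rm team}}

\title{\bf A Critical Feedback Gain for Linear-Quadratic Stackelberg Mean Field Games with a Backward Leader}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
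\maketitle

\noindent{\bf Abstract:}\quad We study a scalar linear-quadratic (LQ) Stackelberg game in which a backward leader commits to a Lipschitz feedback rule and $N$ forward followers answer with an exact open-loop Nash equilibrium. The rule uses the initial and current values of the leader's state, with gain $K$, and the followers' average state net of the leader's own effect, with gain $\kappa$. For a forward leader, bounded gains leave every follower negligible. For a backward leader we find an explicit critical gain $K_*$, independent of $N$. Under convexity and monotonicity conditions, the leader's value converges at rate $1/N$ to the open-loop mean field value if $K<K_*$. Under a further nondegeneracy condition, it converges to the team value if $K\ge K_*$, however small $\kappa>0$ is, along affine rules that have a unique equilibrium. The transition takes place in a window of width $1/N$, and we identify the limit throughout this window. It is the value of a new mean field game, in which the followers pay a fictitious tax bounded by their own marginal cost. For vector-valued states and path-dependent rules, with positive definite control weights and an injective input matrix for the followers, we prove the same dichotomy with a threshold given by a controllability Gramian.

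\vspace{2mm}
\noindent{\bf Keywords:}\quad Stackelberg mean field game, direct approach, backward stochastic differential equation, closed-loop strategy, incentive strategy, critical gain

\vspace{2mm}
\noindent{\bf Mathematics Subject Classification:}\quad 91A65, 91A16, 93E20, 60H10, 49N10

\section{Introduction}

{\it Mean field games} (MFGs), introduced by Lasry and Lions \cite{LL} and Huang et al.\ \cite{HMC}, rest on the principle that one agent in a large population cannot move the aggregate quantities that it faces. The fixed-point approach builds this principle into the model. The direct approach starts from the game with $N$ players and lets $N\to\infty$, so it is able to test the principle. Huang and Zhou \cite{HZ} compared the two approaches for {\it linear-quadratic} (LQ) Nash games and showed that they are not equivalent in general.

In a Stackelberg game, the outcome depends strongly on what the leader's strategy may react to. Yong \cite{Yong} studied the stochastic LQ game with open-loop controls. For deterministic systems, Ba\c{s}ar and Selbuz \cite{BS} and Ba\c{s}ar and Olsder \cite{BO} showed that a closed-loop leader can often enforce the {\it team value}, the cost it would obtain by choosing all the controls itself. Bensoussan et al.\ \cite{BCS} obtained a maximum principle for the closed-loop memoryless pattern, in which the leader uses the initial and the current state. Hern\'andez et al.\ \cite{HHHP} treated path-dependent strategies against one follower by stochastic target methods. Zheng and Shi \cite{ZS} studied Stackelberg games of {\it backward stochastic differential equations} (BSDEs).

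For {\it Stackelberg mean field games} with a forward leader, Moon and Ba\c{s}ar \cite{MB} obtained approximate open-loop equilibria, and Wang et al.\ \cite{WXZL} obtained open-loop and feedback solutions with cooperating followers. Djete \cite{Djete} proved convergence of a forward principal-agent problem with $N$ agents to its mean field version. Huang et al.\ \cite{HWW} and Si and Wu \cite{SW} studied models with a backward major player or leader. Cong and Shi \cite{CS} applied the direct approach to a backward leader who uses open-loop controls. Their model is the starting point of this paper.

It is natural to ask whether the mean field solution remains nearly optimal when the leader can react to the population. Previous work suggests that it does, as long as the reaction is moderate. Noise makes individual players negligible in the games of Fudenberg et al.\ \cite{FLP}. The approximately first-best schemes for noisy teams in Holmstr\"om \cite{Hol} use unbounded penalties. Sanjari et al.\ \cite{SBB} showed, for a class of static games, that smooth incentive strategies of finite energy cease to exist in the infinite population limit. Xiang and Shi \cite{XS} obtained incentives in a mean field model by giving the leader a separate control for each follower.

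In this paper we show that a backward leader behaves differently, and we determine exactly when. The initial value $x_0(0)$ of a backward state is a conditional expectation of the future. If the leader's control responds slightly to the followers' average, then a planned deviation of one follower shifts $x_0(0)$ by $O(1/N)$, while the Brownian noise does not shift it at all. Feeding $x_0(0)$ back into the control closes a loop with some gain $m(K)$, and the shift is multiplied by $1/(1-m(K))$. Delong and Imkeller \cite[Section 3]{DI} observed that a loop of this kind makes a BSDE ill-posed at a finite Lipschitz constant. We stay just on the well-posed side and use the loop to make every follower influential. The idea of matching the followers' first-order conditions with an affine rule goes back to \cite{BS,BO}.

Our contributions are the following. The first three concern the scalar model under the convexity and monotonicity assumptions (A1)--(A2), and the second and third also need the nondegeneracy assumption (A3).

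$\bullet$ We find the critical gain $K_*$, the root of $B_0K\int_0^Te^{(B_0K-A_0)s}ds=1$. For fixed gains with $K<K_*$, no nonlinear rule and no choice of equilibrium improves on the open-loop mean field value by more than $O(1/N)$.

$\bullet$ For $K\ge K_*$ and any $\kappa>0$, the leader's value converges to the team value. The limit is approached by affine rules with bounded gains, which do not observe the followers' noises and under which the Nash equilibrium is unique. This has no counterpart for a forward leader (Proposition \ref{forward}).

$\bullet$ We compute the limit of the direct approach for subcritical gains that depend on $N$, with $\kappa=o(N)$. It is a continuous function of the single parameter $\rho=\lim B_0\kappa/[N(1-m(K))]\in[0,\infty]$, given by the new mean field problem (P$_\rho$). This function joins the open-loop mean field value to the team value (Theorem \ref{main}).

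$\bullet$ We extend the dichotomy to rules that use the state average itself, with small $\kappa$ in the subcritical case (Theorem \ref{gross}). Under Assumption (A4), we extend it to vector-valued states and rules with arbitrary memory (Theorem \ref{vector}).

The paper is organized as follows. Section 2 formulates the problem. Section 3 analyzes the game with $N$ followers. Section 4 introduces the limiting problems and proves the main theorem. Section 5 treats the other models and information structures, Section 6 gives an example, and Section 7 concludes.

We use the following notation. Fix $T>0$. Let $\cF_t$ be generated by the followers' initial states $\xi_1,\dots,\xi_N$ and the Brownian motions $W_0,\dots,W_N$ up to time $t$, and let $\cF^0_t$ be generated by $W_0$ alone, both augmented. Write $\E_t=\E[\,\cdot\,|\cF_t]$. The Hilbert spaces of square integrable processes that are progressive for $\cF_t$, $\cF^0_t$ and $\cF_0\vee\cF_t^0$ are $\cH$, $\cH^0$ and $\cH^1$, and $\Pi^0,\Pi^1$ are the orthogonal projections of $\cH$ onto the last two. We put
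$$\ip{\phi}{\psi}=\E\int_0^T\phi^\top\psi\,dt,\qquad \ip{\phi}{\psi}_0=\E_0\int_0^T\phi^\top\psi\,dt,$$
with norms $\|\cdot\|$ and $\|\cdot\|_0$. The two products agree on $\cH^0$. A superscript $(N)$ denotes an average over the followers. Constants $C$ do not depend on $N$ or on the leader's rule.

\section{Problem formulation}

All states, controls and coefficients are scalar, except in Section 5.2. The states of the leader and of follower $i$, $1\le i\le N$, satisfy
\begin{equation}\label{state}
\left\{\begin{aligned}
dx_0&=[A_0x_0+B_0u_0+C_0z_0+f_0]dt+\sum_{j=0}^Nz_jdW_j,&x_0(T)&=\xi_0,\\
dx_i&=[Ax_i+Bu_i+Fx_0+Gu_0+f]dt+DdW_i,&x_i(0)&=\xi_i,
\end{aligned}\right.
\end{equation}
with constant coefficients. The integrands $z_1,\dots,z_N$ are needed because $u_0$ will react to the followers. With $e_i:=x_i-\Gamma x^{(N)}-\Gamma_1x_0-\eta$, the cost functionals are
\begin{align}
J_0&=\frac12\E\Big\{\int_0^T\big[Q_0(x_0-\Gamma_0x^{(N)}-\eta_0)^2+R_0u_0^2\big]dt+H_0x_0(0)^2\Big\},\label{J0}\\
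J_i&=\frac12\E\Big\{\int_0^T\big[Qe_i^2+Ru_i^2+2Lu_iu_0+R_1u_0^2\big]dt+Hx_i(T)^2\Big\}.\label{Ji}
\end{align}
For $R_1=0$ these are the costs of \cite{CS}. The term $R_1u_0^2$, which appears in \cite{WXZL}, has no effect on the open-loop game. We assume:

\smallskip
\noindent{\bf (A1)} The $\xi_i$, $i\ge1$, are i.i.d.\ and square integrable, with mean $\bar\xi$. The $W_j$, $j\ge0$, are independent of each other and of these variables. The terminal value $\xi_0$ is square integrable and $\cF^0_T$-measurable.

\noindent{\bf (A2)} $Q_0,R_0,R>0$; $H_0,Q,H,R_1\ge0$; $\Gamma\le1$; $B_0>0$, $B\ne0$ and $\Gamma_0\neq0$.
\smallskip

The sign of $B_0$ is a normalization, and $\Gamma\le1$ is the monotonicity condition that is also used in \cite{CS}. The leader observes $x^{(N)}$ and can subtract its own effect. This gives the {\it signal}
\begin{equation}\label{signal}
y(t):=x^{(N)}(t)-\int_0^te^{A(t-s)}[Fx_0+Gu_0+f]ds,
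\end{equation}
which solves $dy=[Ay+Bu^{(N)}]dt+DdW^{(N)}$, $y(0)=\xi^{(N)}$.

\begin{mydef}
A rule with gains $(K,\kappa)$ is an $\cF_t$-progressive random function $\gamma(t,\iota,x,y)$ such that $\gamma(\cdot,0,0,0)\in\cH$ and
\begin{equation}\label{lip}
|\gamma(t,\iota,x,y)-\gamma(t,\iota',x',y')|\le K\big(|\iota-\iota'|+|x-x'|\big)+\kappa|y-y'|.
\end{equation}
It prescribes $u_0(t)=\gamma(t,x_0(0),x_0(t),y(t))$. It is admissible if the resulting equation for $x_0$ has a unique square integrable solution for every $y\in\cH$.
\end{mydef}

\begin{mydef}
Given an admissible rule, $(u_1,\dots,u_N)\in\cH^N$ is an equilibrium if each $u_i$ minimizes $J_i$ over $\cH$, with the rule and the other followers' controls held fixed. The leader's value $V_N(K,\kappa)$ is the infimum of $J_0$ over all admissible rules with gains $(K,\kappa)$ and all their equilibria.
\end{mydef}

The use of the initial and current state follows the memoryless pattern of \cite{BCS}. As usual in games of BSDEs, \eqref{state} is solved for the controls that are actually chosen. Hence $x_0(0)$ responds to a follower's plan, and this convention is essential for our results. We consider the following problem.

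\smallskip
\noindent{\bf (P0)}: Find the limit of $V_N(K,\kappa)$ as $N\to\infty$, and rules that approach it.

\section{Centralized strategies}

\subsection{The closed-loop equation of the leader}

Write $w=u_0$ and $U=u^{(N)}$. Put $\Lambda(t)=\exp\{-(A_0+\frac12C_0^2)t-C_0W_0(t)\}$ and
\begin{gather*}
\cS w(t)=-B_0\E_t\int_t^T\frac{\Lambda(s)}{\Lambda(t)}w(s)ds,\qquad \cT v(t)=\int_0^te^{A(t-s)}Bv(s)ds,\\
\cG w(t)=\int_0^te^{A(t-s)}[F\cS w+Gw](s)ds .
\end{gather*}
Then
\begin{equation}\label{rep}
x_0=\cS w+x_0^\circ,\qquad x_i=\cT u_i+\zeta_i+\cG w+\zeta^\circ,\qquad y=\cT U+\zeta^{(N)},
\end{equation}
where $x_0^\circ,\zeta^\circ\in\cH^0$ do not depend on the controls and $\zeta_i(t)=e^{At}\xi_i+D\int_0^te^{A(t-s)}dW_i$. With $\bar\zeta(t)=e^{At}\bar\xi$, the noise $\tilde\zeta=\zeta^{(N)}-\bar\zeta$ satisfies $\Pi^0\tilde\zeta=0$ and $\sup_t\E\tilde\zeta(t)^2\le C/N$. We write $\cT_Tv=\cT v(T)$ and $\cG_Tw=\cG w(T)$.

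These operators are bounded uniformly in $N$. They commute with multiplication by bounded $\cF_0$-measurable variables, and also with $\Pi^0$ and $\Pi^1$, as one sees by conditioning. The same is then true of their adjoints. In particular they preserve $\cH^0$, they are bounded for $\|\cdot\|_0$, and they act on $\cH^1=L^2_{\cF_0}(\Omega;\cH^0)$ separately for each value of $(\xi_1,\dots,\xi_N)$.

The operator $\cT$ is injective. So is $\cT^*\phi(t)=B\E_t\int_t^Te^{A(s-t)}\phi\,ds$, because $\cT^*\phi=0$ makes $\int_0^te^{As}\phi\,ds$ a martingale. Hence both have dense range in $\cH^0$.

For $K\ge0$ define
\begin{gather*}
\lambda_K(t)=e^{B_0Kt}\Lambda(t),\qquad \cS_K\phi(t)=B_0\E_t\int_t^T\frac{\lambda_K(s)}{\lambda_K(t)}\phi(s)ds,\\
\chi_K(t)=B_0K\int_t^Te^{(B_0K-A_0)(s-t)}ds,\qquad \hat w_K=-K(1+\chi_K),\qquad m(K)=\chi_K(0).
\end{gather*}
We have $\chi_K=K\cS_K1$. Also $\chi_K=\cS\hat w_K$, since $\dot\chi_K=A_0\chi_K+B_0\hat w_K$. The function $m$ increases strictly from $0$ to $\infty$. The {\it critical gain} $K_*$ and the {\it influence} $\rho_N$ are defined by
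\begin{equation}\label{crit}
m(K_*)=1,\qquad \rho_N=\rho_N(K,\kappa)=\frac{B_0\kappa}{N(1-m(K))}\quad(K<K_*).
\end{equation}

The next lemma says that, near $K_*$, every large response of a nonlinear rule points in the same direction $\hat w_K$.

\begin{mylem}\label{loop}
Let (A1)--(A2) hold and $K<K_*$, and write $m=m(K)$. Every rule with gains $(K,\kappa)$ is admissible. If the signal changes by $\delta y$, and $\theta$ is the resulting change of $x_0(0)$, then the leader's control changes by $\delta w=\theta\hat w_K+r$, where
\begin{equation}\label{loopest}
|\theta|\le\frac{B_0\kappa}{1-m}\ip{\lambda_K}{|\delta y|}_0,\qquad \|r\|\le\frac{C\kappa}{(1-m)^{3/4}}\|\delta y\|.
\end{equation}
The constant $C$ does not depend on $K$ or $\kappa$.
\end{mylem}

\begin{proof}
Replace the argument $x_0(0)$ of $\gamma$ by a given $\iota\in L^2_{\cF_0}$. We get a Lipschitz BSDE, which has a unique solution \cite{PP}. For two pairs $(\iota,y)$, the controls differ by $\delta w=k\,\delta x_0+\phi_0$, with $k$ progressive, $|k|\le K$ and $|\phi_0|\le K|\delta\iota|+\kappa|\delta y|$. Solving the linear BSDE for $\delta x_0$ gives
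\begin{equation}\label{lin}
\delta x_0(t)=-B_0\E_t\int_t^T\frac{\Lambda(s)}{\Lambda(t)}e^{-B_0\int_t^sk}\phi_0(s)ds,\qquad |\delta x_0|\le|\delta\iota|\chi_K+\kappa\cS_K|\delta y| .
\end{equation}
Thus, for fixed $y$, the map $\iota\mapsto x_0(0)$ is a contraction of $L^2_{\cF_0}$ with constant $m$, and the rule is admissible. Taking $\delta\iota=\theta$ and $t=0$ gives the bound on $\theta$. In particular $|\theta|\le C\kappa\|\delta y\|_0/(1-m)$.

By \eqref{lip} and \eqref{lin}, $|\delta w|\le|\theta\hat w_K|+\kappa\phi$, where $\phi=(I+K\cS_K)|\delta y|$ and $\|\phi\|_0\le C\|\delta y\|_0$. Let $\sigma\in\{-1,1\}$ satisfy $\sigma\theta=|\theta|$. Since $\hat w_K\le0$, the process $\psi=\sigma r+\kappa\phi$ satisfies
$$0\le\psi\le2|\theta\hat w_K|+2\kappa\phi .$$
Next, $\theta=\cS\delta w(0)=m\theta-B_0\ip{\Lambda}{r}_0$, so $\ip{\Lambda}{\sigma r}_0\le0$. Therefore $\ip{\Lambda}{\psi}_0\le C\kappa\|\delta y\|_0$. Put $\psi_1=\min\{\psi,2|\theta\hat w_K|\}$. By the Cauchy--Schwarz inequality,
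$$\|\psi_1\|_0^2\le\ip{\Lambda}{\psi_1}_0^{1/2}\ip{\Lambda^{-1}}{\psi_1^3}_0^{1/2}\le C(\kappa\|\delta y\|_0)^{1/2}|\theta|^{3/2}\le\frac{C\kappa^2\|\delta y\|_0^2}{(1-m)^{3/2}} .$$
Since $|r|\le\psi_1+3\kappa\phi$, the bound on $r$ follows.
\end{proof}

We also record the affine case, which holds for every $K\ge0$. Let $\bar x_0$ be the state under a control $\bar w\in\cH^0$, let $\theta\in L^2_{\cF_0}$ and $\phi\in\cH$, and let $w=\bar w-K\theta-K(x_0-\bar x_0)-\phi$. The equality in \eqref{lin}, with $k=-K$, gives
\begin{equation}\label{aff}
w-\bar w=\theta\hat w_K-(I+K\cS_K)\phi,\qquad x_0(0)-\bar x_0(0)=m(K)\theta+B_0\ip{\lambda_K}{\phi}_0 .
\end{equation}

\subsection{Nash games for the $N$ followers}

Put $\cE=(1-\Gamma)\cG-\Gamma_1\cS$. If $u_i$ changes by $v$ and the leader's control changes by $\delta w$, then $J_i$ changes by exactly
\begin{equation}\label{expand}
\ip{\nabla_i}{v}+\ip{\nabla_i^0}{\delta w}+\tfrac12\cQ_N(v,\delta w),
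\end{equation}
where
\begin{align*}
\nabla_i&=Ru_i+Lw+(1-\tfrac\Gamma N)Q\cT^*e_i+H\cT_T^*x_i(T),\\
\nabla_i^0&=Lu_i+R_1w+Q\cE^*e_i+H\cG_T^*x_i(T),\\
\cQ_N(v,w)&=Q\|(1-\tfrac\Gamma N)\cT v+\cE w\|^2+R\|v\|^2+2L\ip{v}{w}+R_1\|w\|^2+H\E|\cT_Tv+\cG_Tw|^2 .
\end{align*}
Let $x^\circ=\bar\zeta+\zeta^\circ$ and $e^\circ=(1-\Gamma)x^\circ-\Gamma_1x_0^\circ-\eta$, and introduce
\begin{align*}
M&=R+(1-\Gamma)Q\cT^*\cT+H\cT_T^*\cT_T,& M_1&=R+Q\cT^*\cT+H\cT_T^*\cT_T,\\
\tilde P&=L+(1-\Gamma)Q\cT^*\cE+H\cT_T^*\cG_T,& P&=L+Q\cT^*\cE+H\cT_T^*\cG_T,\\
Y&=R_1+Q\cE^*\cE+H\cG_T^*\cG_T,\\
c&=Q\cT^*e^\circ+H\cT_T^*x^\circ(T),& d&=Q\cE^*e^\circ+H\cG_T^*x^\circ(T).
\end{align*}
The form $\cQ_N$ converges in norm to $\cQ(v,w)=\ip{M_1v}{v}+2\ip{Pw}{v}+\ip{Yw}{w}$. Let $M_N,M_{1,N},P_N,c_N$ be obtained by replacing $Q$ with $(1-\Gamma/N)Q$. They differ from $M,M_1,P,c$ by $O(1/N)$. By (A2), each of $M,M_1,M_N,M_{1,N}$ is at least $R$.

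Let $\bar\nabla$ and $\bar\nabla^0$ be the averages of the $\nabla_i$ and of the $\nabla_i^0$. By \eqref{rep},
\begin{align}
\bar\nabla&=M_NU+P_Nw+c_N+\nu_N,&\bar\nabla^0&=\tilde P^*U+Yw+d+\nu_N^0,\label{avg}\\
\nabla_i-\bar\nabla&=M_{1,N}(u_i-U)+\varsigma_i,&\nabla^0_i-\bar\nabla^0&=P^*(u_i-U)+\varsigma_i^0.\label{diff}
\end{align}
The last term in each of these formulas does not depend on the controls. The terms $\nu_N,\nu_N^0$ are linear in $\tilde\zeta$, so they have norm $O(N^{-1/2})$ and lie in $\ker\Pi^0$. The terms $\varsigma_i,\varsigma_i^0$ are linear in $\zeta_i-\zeta^{(N)}$, so they sum to zero over $i$.

A deviation $v$ changes the signal by $\cT v/N$, whichever follower makes it. The leader's response $\delta w[v]$ is therefore the same for all followers. Averaging \eqref{expand}, we see that in any equilibrium
\begin{equation}\label{foc}
\ip{\bar\nabla}{v}+\ip{\bar\nabla^0}{\delta w[v]}+\tfrac12\cQ_N(v,\delta w[v])\ge0\qquad\text{for all }v\in\cH .
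\end{equation}

\begin{mypro}\label{tax}
Let (A1)--(A2) hold and $K<K_*$. Every rule with gains $(K,\kappa)$ satisfies $\|\delta w[v]\|\le C\rho_N\|v\|$. For each of its equilibria there is $\pi\in\cH$ such that
\begin{equation}\label{taxest}
|\pi|\le\rho_N\big|\ip{\bar\nabla^0}{\hat w_K}_0\big|\lambda_K,\qquad \|\bar\nabla+\cT^*\pi\|\le C\rho_N(1-m(K))^{1/4}\|\bar\nabla^0\| .
\end{equation}
\end{mypro}

\begin{proof}
Lemma \ref{loop} gives $\delta w[v]=\theta\hat w_K+r$ with $|\theta|\le\rho_N\ip{\lambda_K}{|\cT v|}_0$ and $\|r\|\le C\rho_N(1-m(K))^{1/4}\|v\|$. This proves the first claim. Let $\Theta\in\cH$ and $\epsilon\ge0$ be the two right-hand sides in \eqref{taxest}. Apply \eqref{foc} to $sv$, divide by $s>0$ and let $s\to0$. We get
$$-\ip{\bar\nabla}{v}\le\ip{\Theta}{|\cT v|}+\epsilon\|v\|\qquad\text{for all }v\in\cH .$$
The right-hand side is the support function of the convex and weakly compact set $\{\cT^*\pi+\phi:|\pi|\le\Theta,\ \|\phi\|\le\epsilon\}$. By the separation theorem, $-\bar\nabla$ belongs to this set.
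\end{proof}

\section{Limiting problems and convergence of the leader's value}

\subsection{A family of mean field problems}

Write $\hat w=\hat w_{K_*}$, $\lambda=\lambda_{K_*}$, $\hat x=\cG\hat w$ and $\hat e=\cE\hat w$. Proposition \ref{tax} suggests that the followers behave as if they paid a tax $\E\int_0^T\pi x_i\,dt$. For $w,\pi\in\cH^0$, the consistency system of the MFG with this tax is
\begin{equation}\label{cc}
\left\{\begin{aligned}
d\bar x_0&=[A_0\bar x_0+B_0w+C_0\bar z_0+f_0]dt+\bar z_0dW_0,&\bar x_0(T)&=\xi_0,\\
d\bar x&=[A\bar x+B\bar U+F\bar x_0+Gw+f]dt,&\bar x(0)&=\bar\xi,\\
d\bar p&=-[A\bar p+Q\bar e+\pi]dt+\bar z\,dW_0,&\bar p(T)&=H\bar x(T),\\
0&=R\bar U+Lw+B\bar p,
\end{aligned}\right.
\end{equation}
where $\bar e=(1-\Gamma)\bar x-\Gamma_1\bar x_0-\eta$. It is equivalent to $M\bar U+Pw+c+\cT^*\pi=0$, so it has a unique solution $\bar U=U[w,\pi]$. The average marginal cost to a follower of moving the leader's control in the direction $\hat w$ is
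\begin{equation}\label{g}
g(w,\pi)=\E\Big\{\int_0^T\big[Q\bar e\hat e+(L\bar U+R_1w)\hat w\big]dt+H\bar x(T)\hat x(T)\Big\}=\ip{\tilde P^*\bar U+Yw+d}{\hat w}.
\end{equation}
For $w,U\in\cH$, let $\bar J(w,U)$ be the cost \eqref{J0} with $x^{(N)}$ replaced by $\cT U+\cG w+x^\circ$. For $\rho\in[0,\infty]$ we pose the following problem.

\smallskip
\noindent{\bf (P$_\rho$)}: Minimize $\bar J(w,U[w,\pi])$ over $w,\pi\in\cH^0$, subject to
\begin{equation}\label{constraint}
|\pi(t)|\le\rho\,|g(w,\pi)|\,\lambda(t),\qquad a.e.,\ a.s.
\end{equation}
There is no constraint when $\rho=\infty$. The infimum is denoted by $V(\rho)$.
\smallskip

The tax is fictitious, in that the leader neither pays nor receives it. Problem (P$_0$) is the open-loop mean field Stackelberg problem for the model of \cite{CS}. Its cost is strictly convex and coercive in $w$, so it has a unique optimal control $w^*$. Since $\cT^*$ has dense range, $V(\infty)$ equals the team value
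$$\Vt:=\inf\{\bar J(w,U):w,U\in\cH^0\}.$$

The function $\sqrt{\bar J}$ is the norm of an affine map, so it is Lipschitz. By conditioning, any controls in the game with $N$ followers satisfy
\begin{equation}\label{jensen}
J_0\ge\bar J(\Pi^0w,\Pi^0U)\ge\Vt,\qquad \sqrt{J_0}+\frac{C}{\sqrt N}\ge\sqrt{\bar J(w,U)}\ge\sqrt{\bar J(\Pi^1w,\Pi^1U)} .
\end{equation}

Put $n=P\hat w$, $a=\tilde P\hat w$, $b=\ip{Y\hat w}{\hat w}$ and
$$q=b-\ip{n}{M_1^{-1}n}=\min_v\cQ(v,\hat w),\qquad \beta=b-\ip{a}{M^{-1}n}.$$
From \eqref{g} we obtain
\begin{equation}\label{shift}
g(w+s\hat w,\pi)=g(w,\pi)+\beta s,\qquad g(w,\pi)=g(w,0)-\ip{a}{M^{-1}\cT^*\pi}.
\end{equation}
Our nondegeneracy assumption is

\smallskip
\noindent{\bf (A3)} $q>0$ and $\beta\ne0$.
\smallskip

The condition $q>0$ means that a large move along $\hat w$ hurts a follower even after it reoptimizes. Both numbers are affine in $R_1$ with slope $\|\hat w\|^2$, so (A3) holds for all $R_1>L^2/R$ with at most one exception. If $L=H=0$, then
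$$\beta=R_1\|\hat w\|^2+Q\big\langle\big(I+(1-\Gamma)QR^{-1}\cT\cT^*\big)^{-1}\hat e,\hat e\big\rangle,$$
and $q$ is given by the same formula without the factor $1-\Gamma$. Since $\hat e(0)=-\Gamma_1$, (A3) also holds for the costs of \cite{CS} whenever $Q\Gamma_1\ne0$ and $L,H$ are small.

Call $(w,\pi)$ {\it regular} if $\pi/\lambda$ is bounded, $g=g(w,\pi)\ne0$, and $\ell=\cT^*\pi/g$ makes the following three numbers nonzero:
$$\Delta_1=1+\ip{a}{M^{-1}\ell},\qquad \Delta_2=1+\ip{n}{M_1^{-1}\ell},\qquad \Delta_3=\Delta_1\ip{\ell}{M^{-1}n}+\beta\ip{\ell}{M^{-1}\ell}.$$

\begin{mylem}\label{regular}
Under (A1)--(A3), regular pairs are dense in $\mathscr X=\{(w,\pi)\in\cH^0\times\cH^0:\pi/\lambda\text{ is bounded}\}$ for the norm $\|w\|+\|\pi/\lambda\|_\infty$. The corresponding pairs $(w,U[w,\pi])$ are dense in $\cH^0\times\cH^0$.
\end{mylem}

\begin{proof}
Let $\nu=\cT^*\pi$. By \eqref{shift}, the functions
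$$g,\qquad g\Delta_1=g(w,0),\qquad g\Delta_2=g+\ip{n}{M_1^{-1}\nu},\qquad g^2\Delta_3=g(w,0)\ip{\nu}{M^{-1}n}+\beta\ip{\nu}{M^{-1}\nu}$$
are polynomials on $\mathscr X$. The first three have slope $\beta\ne0$ in the direction $(\hat w,0)$. The last has a definite quadratic part in $\nu$. So their product is a nonzero polynomial. It has finitely many zeros on any line through a point where it does not vanish, and the first claim follows. The second follows because $\lambda>0$ and $\cT^*$ has dense range.
\end{proof}

We shall use two a priori bounds. For all $w,U\in\cH$ and $\epsilon>0$,
\begin{equation}\label{apriori}
\|w\|+\|\cT U\|\le C\Big(1+\sqrt{\bar J(w,U)}\Big),\qquad |\ip{a}{U}_0|\le\epsilon\|U\|_0+C_\epsilon\|\cT U\|_0 .
\end{equation}
The first holds because $R_0,Q_0,\Gamma_0\ne0$. For the second, choose $\phi\in\cH^0$ with $\|a-\cT^*\phi\|\le\epsilon$.

\begin{mylem}\label{V}
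Let (A1)--(A2) hold, and put $\alpha=\E[\Lambda(T)\xi_0-f_0\int_0^T\Lambda\,dt]$. Then
\begin{equation}\label{team}
\Vt=\frac{H_0R_0\alpha^2}{2(R_0+H_0B_0^2\|\Lambda\|^2)},
\end{equation}
and $V(0)>\Vt$ for all but at most one value of $\eta_0$. The function $V$ is nonincreasing, and under (A3) it is continuous on $[0,\infty]$.
\end{mylem}

\begin{proof}
Since $\cT$ has dense range, $U$ can make the tracking term of $\bar J$ arbitrarily small. Hence $2\Vt$ is the minimum of $R_0\|w\|^2+H_0(\alpha-B_0\ip{\Lambda}{w})^2$, which gives \eqref{team}. The minimizer is unique and does not depend on $\eta_0$. If $V(0)=\Vt$, then $w^*$ is this minimizer and $\bar x_0-\Gamma_0\bar x-\eta_0$ vanishes. At $t=0$ this determines $\eta_0$.

Monotonicity is clear. Let $\rho\le\bar\rho<\infty$, and let $(w,\pi)$ be feasible for (P$_\rho$) with cost at most $V(0)+1$. The equation for $\bar U$, together with \eqref{constraint} and \eqref{apriori}, gives
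$$R\|\bar U\|\le C(1+|g|),\qquad |g|\le\epsilon\|\bar U\|+C_\epsilon .$$
Hence $|g|\le C$. The pair $(w,0)$ is feasible for (P$_0$) and $\|\pi\|\le C\rho$, so $\sqrt{V(0)}\le\sqrt{V(\rho)}+C\rho$. For $0<\rho'<\rho$, put $s=(\rho/\rho'-1)g/\beta$. By \eqref{shift}, the pair $(w+s\hat w,\pi)$ is feasible for (P$_{\rho'}$), so $\sqrt{V(\rho')}\le\sqrt{V(\rho)}+C(\rho/\rho'-1)$. This proves continuity on $[0,\infty)$. Continuity at $\infty$ follows from Lemma \ref{regular}, because a regular pair is feasible for all large $\rho$.
\end{proof}

\subsection{Negligible and influential followers}

We first treat rules under which a single follower has little influence.

\begin{mypro}\label{negligible}
Let (A1)--(A2) hold.

(i) The rule $\gamma\equiv w^*$ has a unique equilibrium, and there $J_0\le V(0)+C/N$.

(ii) If an admissible rule satisfies $\|\delta w[v]\|\le\varrho\|v\|$ for all $v$, then each of its equilibria satisfies $J_0\ge V(0)-C(\varrho+1/N)$.
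\end{mypro}

\begin{proof}
(i) Each $J_i$ is strictly convex in $u_i$, so the equilibrium conditions are $\nabla_i=0$. By \eqref{avg} and \eqref{diff} they have a unique solution, and $U=-M_N^{-1}(P_Nw^*+c_N+\nu_N)$. Thus $x^{(N)}$ differs from its mean field counterpart by $O(1/N)$ in $\cH^0$ and by $O(N^{-1/2})$ in $\ker\Pi^0$. The claim follows by orthogonality.

(ii) We may assume that $\varrho$ is small and that $J_0\le V(0)$, so that $\|w\|\le C$. Applying \eqref{foc} to small multiples of $v$ gives $\|\bar\nabla\|\le\varrho\|\bar\nabla^0\|$. By \eqref{avg} and the coercivity of $M_N$, we get first $\|U\|\le C$ and then $\|\bar\nabla\|\le C\varrho$. Projecting \eqref{avg} onto $\cH^0$ yields $\|\Pi^0U-U[\Pi^0w,0]\|\le C(\varrho+1/N)$. Now use \eqref{jensen}.
\end{proof}

Next, fix a regular pair $(\bar w,\pi)$. Put $\bar U=U[\bar w,\pi]$, $\bar y=\cT\bar U+\bar\zeta$, $g=g(\bar w,\pi)$, $\varpi=\pi/g$ and $\ell=\cT^*\varpi$. We consider rules whose closed-loop response has the form
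\begin{equation}\label{star}
w=\bar w+\theta\hat w_N+\cB_N(y-y^\sharp),\qquad \theta=N\ip{\varpi_N}{y-y^\sharp}_0 .
\end{equation}
Here $y^\sharp\in\cH$ is a reference signal, $\cB_N$ is a bounded linear operator on $\cH$, and $\hat w_N\to\hat w$, $\varpi_N\to\varpi$ in $\cH^0$. A fluctuation of order $N^{-1/2}$ in the initial states could make $\theta$ of order $\sqrt N$. Part (i) below shows that the followers absorb it in equilibrium.

\begin{mypro}\label{implement}
Let (A1)--(A3) hold, and let the leader's control be given by \eqref{star}.

(i) If $\|\cB_N\|\to0$ and $y^\sharp=\bar y$, then for large $N$ there is exactly one equilibrium. Along these equilibria $\|w-\bar w\|+\|U-\bar U\|\to0$ and $J_0\to\bar J(\bar w,\bar U)$.

(ii) If $\|\cB_N\|=o(N)$, then for large $N$ one can choose $y^\sharp$ and an equilibrium with the same convergence.
\end{mypro}

\begin{proof}
In both cases the response to a deviation is linear:
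$$\delta w[v]=\cR_Nv:=\ip{\cT^*\varpi_N}{v}_0\,\hat w_N+N^{-1}\cB_N\cT v .$$
Moreover $\|\cR_N-\cR\|\to0$, where $\cR v=\ip{\ell}{v}_0\hat w$ and $\cR^*\phi=\ip{\hat w}{\phi}_0\ell$.

{\it Convexity.} With $\vartheta=\ip{\ell}{v}_0$, completing the square gives
$$\cQ(v,\cR v)=\big\langle M_1(v+\vartheta M_1^{-1}n),\,v+\vartheta M_1^{-1}n\big\rangle+q\,\E\vartheta^2\ge C^{-1}\|v\|^2 .$$
So for large $N$ each $J_i$ is strictly convex in $u_i$. The equilibria are then exactly the solutions of $\nabla_i+\cR_N^*\nabla_i^0=0$, $1\le i\le N$. We split these equations into their average and the differences from it.

{\it The differences.} By \eqref{diff} they read $(M_{1,N}+\cR_N^*P^*)(u_i-U)=-\varsigma_i-\cR_N^*\varsigma_i^0$. The operator on the left differs by $o(1)$ in norm from $v\mapsto M_1v+\ip{n}{v}_0\ell$. The latter has the inverse
$$\phi\mapsto M_1^{-1}\phi-\Delta_2^{-1}\ip{n}{M_1^{-1}\phi}_0M_1^{-1}\ell,$$
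which is bounded uniformly in $N$. So for large $N$ the differences $u_i-U$ are uniquely determined, and they sum to zero as required.

{\it The average.} By \eqref{g} and the equation for $\bar U$,
$$M\bar U+P\bar w+c+\cR^*(\tilde P^*\bar U+Y\bar w+d)=M\bar U+P\bar w+c+g\ell=0 .$$
Put $\delta U=U-\bar U$. By \eqref{avg}, the averaged equation becomes
\begin{equation}\label{mean}
\big(M+\cR^*\tilde P^*+o(1)\big)\delta U+\big(P+\cR^*Y+o(1)\big)(w-\bar w)=o(1),
\end{equation}
where each $o(1)$ is an operator or a vector that is independent of the unknowns and tends to zero in norm.

For (ii), set $w=\bar w$. The operator $M+\cR^*\tilde P^*$ is $v\mapsto Mv+\ip{a}{v}_0\ell$, which is invertible as above because $\Delta_1\ne0$. So \eqref{mean} has a solution $\delta U=o(1)$. Choose $y^\sharp=\cT U+\zeta^{(N)}$. Then \eqref{star} does produce $w=\bar w$, and we have an equilibrium.

For (i), we have $y-y^\sharp=\cT\delta U+\tilde\zeta$. Insert the first equation of \eqref{star} into \eqref{mean}, and divide the second by $N$. This gives $(\mathcal A+o(1))(\delta U,\theta)=o(1)$ on $\cH\times L^2_{\cF_0}$, where
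$$\mathcal A(v,\theta)=\big(Mv+\theta n+(\ip{a}{v}_0+b\theta)\ell,\ \ip{\ell}{v}_0\big).$$
To solve $\mathcal A(v,\theta)=(\phi,\mu)$, put $\tau=\ip{a}{v}_0+b\theta$. Then $v=M^{-1}(\phi-\theta n-\tau\ell)$, and the equation is equivalent to
$$\begin{pmatrix}\Delta_1&-\beta\\ \ip{\ell}{M^{-1}\ell}&\ip{\ell}{M^{-1}n}\end{pmatrix}\begin{pmatrix}\tau\\ \theta\end{pmatrix}=\begin{pmatrix}\ip{a}{M^{-1}\phi}_0\\ \ip{\ell}{M^{-1}\phi}_0-\mu\end{pmatrix}.$$
The determinant is $\Delta_3\ne0$, so $\mathcal A^{-1}$ is bounded uniformly in $N$. Hence for large $N$ there is exactly one solution $(\delta U,\theta)$, and it tends to zero. In both cases, the convergence of $J_0$ follows from that of $(w,U)$.
\end{proof}

\subsection{The limit of the direct approach}

We can now solve Problem (P0).

\begin{mythm}\label{main}
Let (A1)--(A2) hold.

(i) If $K<K_*$, then for all $\kappa\ge0$ and all $N$,
$$|V_N(K,\kappa)-V(0)|\le C\big(\rho_N(K,\kappa)+N^{-1}\big),$$
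with $C$ independent of $K$ and $\kappa$. For fixed gains the right-hand side is $O(1/N)$.

\noindent Suppose that (A3) also holds.

(ii) If $K_N<K_*$, $\kappa_N=o(N)$ and $\rho_N(K_N,\kappa_N)\to\rho\in[0,\infty]$, then $V_N(K_N,\kappa_N)\to V(\rho)$.

(iii) If $K\ge K_*$ and $\kappa>0$, then $V_N(K,\kappa)\to\Vt$.

\noindent In (iii), and in (ii) when $\kappa_N\to0$, the limit is approached by affine rules with $\cF^0_t$-adapted coefficients that have exactly one equilibrium for large $N$.
\end{mythm}

For fixed $\kappa>0$ and $K_N=K_*-k/N$ with $k>0$, part (ii) gives the limit $V\big(B_0\kappa/(k\,m'(K_*))\big)$. So the window has width $1/N$, and every value between $V(0)$ and $\Vt$ occurs as a limit. For fixed $\kappa$ inside the window, the rules we construct also use the followers' noises, and we do not claim that their equilibria are unique.

\begin{proof}
Part (i) follows from Propositions \ref{tax} and \ref{negligible}, and it gives (ii) for $\rho=0$ with the rule $\gamma\equiv w^*$. Let $\rho>0$. Then $1-m(K_N)=B_0\kappa_N/(N\rho_N)\to0$, so $K_N\to K_*$.

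{\it Lower bound in (ii).} For $\rho=\infty$ it is contained in \eqref{jensen}. Let $\rho<\infty$, and take rules and equilibria with $J_0\le V_N+1/N$. These costs are bounded, by Proposition \ref{negligible}(i). By \eqref{jensen} and \eqref{apriori}, $w$ and $\cT U$ are bounded in $\cH$. Put
$$g_N=\ip{\tilde P^*U+Yw+d}{\hat w}_0 .$$
By \eqref{apriori}, $\|g_N\|_{L^2}\le\epsilon\|U\|+C_\epsilon$ for every $\epsilon>0$. By \eqref{avg} and \eqref{taxest},
$$R\|U\|\le C+\|\bar\nabla\|\le C+C\|g_N\|_{L^2}+o(1)(1+\|U\|).$$
Hence $U$ and $g_N$ are bounded. Since $\lambda_{K_N}\le\lambda$, Proposition \ref{tax} now provides $\pi\in\cH$ with
\begin{equation}\label{approx}
\|MU+Pw+c+\cT^*\pi\|\to0,\qquad |\pi|\le\rho(|g_N|+\epsilon_N)\lambda,
\end{equation}
where $\epsilon_N\ge0$ is $\cF_0$-measurable and tends to zero in $L^2$.

Replacing $(w,U,\pi)$ by its image under $\Pi^1$ leaves $g_N$ unchanged and preserves \eqref{approx}. For almost every value $\xi$ of $(\xi_1,\dots,\xi_N)$ we thus obtain $w^\xi,U^\xi,\pi^\xi\in\cH^0$ and a number $\epsilon^\xi\ge0$, with $\E(\epsilon^\xi)^2\to0$, such that
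$$\|U^\xi-U[w^\xi,\pi^\xi]\|\le\epsilon^\xi,\qquad |\pi^\xi|\le\rho\big(|g(w^\xi,\pi^\xi)|+\epsilon^\xi\big)\lambda .$$
By \eqref{shift}, adding $\pm\beta^{-1}\epsilon^\xi\hat w$ to $w^\xi$, with the appropriate sign, increases $|g|$ by $\epsilon^\xi$. The new pair is feasible for (P$_\rho$). Therefore
$$\sqrt{V(\rho)}\le\sqrt{\bar J(w^\xi,U^\xi)}+C\epsilon^\xi .$$
Taking $L^2$ norms in $\xi$ and using \eqref{jensen}, we get $\sqrt{V(\rho)}\le\sqrt{J_0}+o(1)$.

{\it Upper bound in (ii).} Fix $\epsilon>0$. By Lemma \ref{V}, for some $\rho''\in(0,\rho)$ there is a pair that is feasible for (P$_{\rho''}$) with cost less than $V(\rho)+\epsilon$. After a small shift along $\hat w$ we may assume that $g\ne0$. Fix $\rho'\in(\rho'',\rho)$. By Lemma \ref{regular}, a small perturbation gives a regular pair $(\bar w,\pi)$ with cost less than $V(\rho)+\epsilon$ and with $|\varpi|\le\rho'\lambda$. Let $\bar x_0$ be the leader's state under $\bar w$, and consider the rule
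\begin{equation}\label{rule}
\begin{aligned}
u_0(t)={}&\bar w(t)-K_N\big(x_0(0)-\bar x_0(0)\big)-K_N\big(x_0(t)-\bar x_0(t)\big)\\
&-\kappa_Nh_N(t)\big(y(t)-y^\sharp(t)\big),\qquad h_N=\frac{\varpi}{\rho_N\lambda_{K_N}} .
\end{aligned}
\end{equation}
We have $|h_N|\le\rho'e^{B_0(K_*-K_N)T}/\rho_N\le1$ for large $N$. So the rule has gains $(K_N,\kappa_N)$, and it is admissible by Lemma \ref{loop}. Apply \eqref{aff} with $\theta=x_0(0)-\bar x_0(0)$ and $\phi=\kappa_Nh_N(y-y^\sharp)$. We find
$$(1-m(K_N))\theta=\frac{B_0\kappa_N}{\rho_N}\ip{\varpi}{y-y^\sharp}_0,\qquad\text{that is,}\qquad \theta=N\ip{\varpi}{y-y^\sharp}_0 .$$
Thus \eqref{star} holds with $\hat w_N=\hat w_{K_N}$, $\varpi_N=\varpi$ and $\|\cB_N\|\le C\kappa_N$. Proposition \ref{implement}(ii) gives $\limsup V_N\le V(\rho)+\epsilon$. If $\kappa_N\to0$, we use Proposition \ref{implement}(i) instead. The coefficients of \eqref{rule} are then $\cF^0_t$-adapted and the equilibrium is unique. Letting $\epsilon\to0$ slowly with $N$ gives the required sequence of rules.

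{\it Proof of (iii).} For large $N$, take $\kappa_N=1/N\le\kappa$ and choose $K_N<K_*$ with $\rho_N(K_N,\kappa_N)=N$. Then $\Vt\le V_N(K,\kappa)\le V_N(K_N,\kappa_N)$, and (ii) applies with $\rho=\infty$.
\end{proof}

\section{Other models and information structures}

\subsection{Feedback on the state average, and the forward leader}

Let $\tilde V_N(K,\kappa)$ be the leader's value when the last argument of $\gamma$ is $x^{(N)}(t)$ instead of $y(t)$. A rule is now admissible if \eqref{state} is uniquely solvable for all controls of the followers. The leader's control still depends on these controls only through $U$, so \eqref{foc} and Proposition \ref{negligible} continue to apply.

\begin{mythm}\label{gross}
Let (A1)--(A2) hold.

(i) If $K<K_*$ and $\kappa$ is sufficiently small, depending on $K$ but not on $N$, then $\tilde V_N(K,\kappa)=V(0)+O(1/N)$.

(ii) If (A3) holds, $K>K_*$ and $\kappa>0$, then $\tilde V_N(K,\kappa)\to\Vt$. The limit is approached by affine rules with $\cF_t^0$-adapted coefficients that have exactly one equilibrium for large $N$.
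\end{mythm}

\begin{proof}
(i) By Lemma \ref{loop}, the map $\Phi$ from the last argument of $\gamma$ to the leader's control has Lipschitz constant at most $C\kappa/(1-m(K))$ on $\cH$. The closed loop is $w=\Phi(y+\cG w+\zeta^\circ)$. For small $\kappa$ this is a contraction in $w$, and so $\|\delta w[v]\|\le C\|v\|/N$. Apply Proposition \ref{negligible}.

(ii) Fix a regular pair $(\bar w,\pi)$, with states $\bar x_0,\bar x$. Write $\varpi=\rho'\lambda h$ with $\rho'>0$ and $|h|\le1$. For $k$ near $K_*$, consider the rule
$$u_0=\bar w-k\theta-k(x_0-\bar x_0)-N^{-1}hX,\qquad \theta=x_0(0)-\bar x_0(0),\quad X=x^{(N)}-\bar x .$$
Put $\mathcal D\phi=-N^{-1}(I+k\cS_k)(h\phi)$ and $\mathcal I=(I-\cG\mathcal D)^{-1}$, so that $\mathcal I=I+O(1/N)$. By \eqref{aff}, $w-\bar w=\theta\hat w_k+\mathcal DX$. Since $X=y-\bar y+\cG(w-\bar w)$, we get $X=\mathcal I(y-\bar y+\theta\cG\hat w_k)$. With $\psi_k=\mathcal I^*(\lambda_kh)\in\cH^0$, the second identity in \eqref{aff} becomes
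$$\Big[1-m(k)-\frac{B_0}N\ip{\psi_k}{\cG\hat w_k}\Big]\theta=\frac{B_0}N\ip{\psi_k}{y-\bar y}_0 .$$
The bracket is continuous in $k$ and equals $1-m(k)+O(1/N)$, uniformly near $K_*$. So there are $k=k_N\to K_*$ for which it equals $B_0/(N^2\rho')$. For large $N$ the rule is then admissible and has gains $(K,\kappa)$. It satisfies \eqref{star} with $y^\sharp=\bar y$ and
$$\varpi_N=\rho'\psi_{k_N}\to\varpi,\qquad \hat w_N=(I+\mathcal D\mathcal I\cG)\hat w_{k_N}\to\hat w,\qquad \cB_N=\mathcal D\mathcal I=O(1/N).$$
We conclude by Proposition \ref{implement}(i), Lemma \ref{regular} and \eqref{jensen}.
\end{proof}

The threshold comes from the backward equation, as the next result shows.

\begin{mypro}\label{forward}
Let (A1)--(A2) hold, but let the leader's state solve $dx_0=[A_0x_0+B_0u_0+f_0]dt+[C_0x_0+D_0]dW_0$ with a given constant initial value. For all fixed $K,\kappa$, the leader's value is within $O(1/N)$ of the open-loop mean field value of this model.
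\end{mypro}

\begin{proof}
The closed loop is a forward equation with Lipschitz coefficients, and Gronwall's inequality gives $\|\delta w[v]\|\le C(K,\kappa)\|v\|/N$. The forward solution operator has the properties of $\cS$ listed after \eqref{rep}. So the proof of Proposition \ref{negligible} applies.
\end{proof}

\subsection{Vector-valued states and rules with memory}

Now let the states and controls have arbitrary finite dimensions, let the coefficients be constant matrices, and read \eqref{J0}--\eqref{Ji} as quadratic forms. We replace (A2)--(A3) by

\smallskip
\noindent{\bf (A4)} $Q_0,H_0,Q,H\ge0$, $R_0>0$, $\left(\begin{smallmatrix}R&L\\L^\top&R_1\end{smallmatrix}\right)>0$, $Q(I-\Gamma)+(I-\Gamma)^\top Q\ge0$, $B$ is injective, and $B_0\ne0$.
\smallskip

A rule is now any nonanticipative functional $u_0=\gamma(x_0,y)\in\cH$ of the two paths, possibly random. We measure its gains in mean square:
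$$\|\gamma(x,y)-\gamma(x',y')\|\le K\sup_t\big(\E|x(t)-x'(t)|^2\big)^{1/2}+\kappa\|y-y'\| .$$
Admissibility is defined as in Section 2, and $V_N^{\rm mem}(K,\kappa)$ is the leader's value. Let $d\Lambda=-\Lambda A_0dt-\Lambda C_0dW_0$, $\Lambda(0)=I$, and define
$$\cO_t=\E\int_0^t\Lambda B_0B_0^\top\Lambda^\top ds,\qquad K^{\rm mem}=\big(\text{largest eigenvalue of }\cO_T\big)^{-1/2}.$$

\begin{mythm}\label{vector}
Let (A1) and (A4) hold, and fix $\kappa>0$. If $K<K^{\rm mem}$, then $V_N^{\rm mem}(K,\kappa)=V(0)+O(1/N)$. If $K>K^{\rm mem}$, then $V_N^{\rm mem}(K,\kappa)\to\Vt$, along affine rules with $\cF^0_t$-adapted coefficients that have exactly one equilibrium for large $N$.
\end{mythm}

\begin{proof}
Formulas \eqref{expand}--\eqref{foc} remain valid with the weights placed between the operators. For example, $M=R+\cT^*Q(I-\Gamma)\cT+\cT_T^*H\cT_T$. This operator is coercive, and its symmetry was never used. Also, $\cT$ is injective. Hence \eqref{jensen}, Lemma \ref{regular} and Propositions \ref{negligible} and \ref{implement} hold for large $N$, with the same proofs. About $\hat w$ and the scalar weight $\lambda$, those proofs use only that both lie in $\cH^0$, that $\lambda>0$ a.e., and that (A3) holds for $\hat w$.

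{\it The case $K<K^{\rm mem}$.} We have $\cS w(t)=-\E_t\int_t^T\Lambda(t)^{-1}\Lambda(s)B_0w(s)ds$, and $\Lambda(t)^{-1}\Lambda(t+\cdot)$ is a copy of $\Lambda$ independent of $\cF_t$. So for $p\in L^2_{\cF_t}$,
$$|\E\,p^\top\cS w(t)|\le(\E\,p^\top\cO_{T-t}\,p)^{1/2}\|w\| .$$
It follows that $\sup_t(\E|\cS w(t)|^2)^{1/2}\le\|w\|/K^{\rm mem}$. The closed loop is therefore a contraction in $w$, and $\|\delta w\|\le\kappa\|\delta y\|/(1-K/K^{\rm mem})$. Apply Proposition \ref{negligible}.

{\it The case $K>K^{\rm mem}$: choice of $\hat w$.} The open cone $\{w\in\cH^0:\|w\|<K|\cS w(0)|\}$ contains $B_0^\top\Lambda^\top p_0$, where $p_0$ is a top eigenvector of $\cO_T$. The operators $\cS,\cT,\cG,\cT_T,\cG_T$ are compact on deterministic controls. So, along a weakly null sequence of deterministic unit vectors,
$$\ip{Yw}{w}-\ip{\tilde Pw}{M^{-1}Pw}=\ip{(R_1-L^\top R^{-1}L)w}{w}+o(1).$$
The quadratic form on the left is thus nonzero, and it cannot vanish on the whole cone. We can therefore choose $\hat w\in\cH^0$ such that $\|\hat w\|<K$, $p:=\cS\hat w(0)$ is a unit vector, and $\beta\ne0$. By (A4), $q>0$. Put $\mu=B_0^\top\Lambda^\top p$. Then $p^\top\cS w(0)=-\ip{\mu}{w}_0$ for all $w$, and $\ip{\mu}{\hat w}=-1$.

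{\it Choice of $\lambda$.} Define $\lambda\ge0$ by
$$\lambda(t)^2=\E_t\int_t^T|\mu|^2ds=p^\top\Lambda(t)\cO_{T-t}\Lambda(t)^\top p .$$
The second moments of $\Lambda$ solve a linear differential equation with constant coefficients. Hence $\cO_t$ is analytic in $t$, and its kernel $\mathcal N$ is the same for all $t>0$. If $p'\in\mathcal N$ and $t<T$, then $\E[p'^\top\Lambda(t)\cO_{T-t}\Lambda(t)^\top p']\le p'^\top\cO_Tp'=0$. So the invertible matrix $\Lambda(t)^\top$ maps $\mathcal N$ onto itself a.s. Since $\mu\ne0$, we have $p\notin\mathcal N$. Hence $\lambda(t)>0$ a.s.\ for $t<T$.

{\it The rule.} For a regular pair $(\bar w,\pi)$, put
$$\mathcal L\phi(t)=\mu(t)\int_0^t\frac{\varpi(s)^\top\phi(s)}{\lambda(s)^2}ds .$$
By Fubini's theorem and the definition of $\lambda$, we have $\|\mathcal L\phi\|^2\le T\|\varpi/\lambda\|_\infty^2\|\phi\|^2$ and $\ip{\mu}{\mathcal L\phi}_0=\ip{\varpi}{\phi}_0$. Consider
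$$u_0=\bar w+(1-N^{-2})\theta\hat w-N^{-1}\mathcal L(y-\bar y),\qquad \theta=p^\top\big(x_0(0)-\bar x_0(0)\big).$$
This rule has gains $(K,\kappa)$ for large $N$. The closed loop reduces to the equation
$$\theta=-\ip{\mu}{w-\bar w}_0=(1-N^{-2})\theta+N^{-1}\ip{\varpi}{y-\bar y}_0,$$
whose unique solution is $\theta=N\ip{\varpi}{y-\bar y}_0$. So the rule is admissible and satisfies \eqref{star} with $\|\cB_N\|=O(1/N)$. We conclude by Proposition \ref{implement}(i), Lemma \ref{regular} and \eqref{jensen}.
\end{proof}

\section{An example}

In the scalar model, take $B_0=B=Q_0=R_0=R=R_1=\Gamma_0=\eta_0=1$ and any $D$, and set $\xi_0$, $\bar\xi$ and all other coefficients to zero. A follower pays $\frac12\E\int_0^T(u_i^2+u_0^2)dt$, so it does nothing against any open-loop control of the leader. Assumption (A3) holds with $q=\beta=\|\hat w\|^2$. We have $m(K)=e^{KT}-1$, and hence $K_*=(\ln2)/T$.

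Problem (P$_0$) asks to minimize $\frac12\int_0^T[(\bar x_0-1)^2+\dot{\bar x}_0^2]dt$ with $\bar x_0(T)=0$. Its solution is $\bar x_0(t)=1-\cosh t/\cosh T$. By Theorem \ref{main} and \eqref{team}, for every $\kappa>0$,
$$\lim_{N\to\infty}V_N(K,\kappa)=\begin{cases}\frac12\tanh T,&K<(\ln2)/T,\\ 0,&K\ge(\ln2)/T.\end{cases}$$

For $K_N=K_*-k/N$ the limit is $V(\kappa/(2kT))$, and this is strictly less than $V(0)$ for every $k>0$. Indeed, $g=\ip{w^*}{\hat w}$ is positive and does not depend on $\pi$. For small $s>0$ the tax $\pi=sg\lambda$ is feasible and makes $\bar x$ negative. This reduces the tracking error $\bar x_0-\bar x-1<0$ to first order in $s$.

The critical gain need not be large. In this example it tends to zero as $T\to\infty$. For the values $A_0=B_0=1$, $T=5$ used in the simulation of \cite{CS}, equation \eqref{crit} gives $0.524<K_*<0.525$.

\section{Conclusions}

For a backward leader, bounded feedback gains do not by themselves make the followers negligible. In the scalar model under (A1)--(A3), the limit of the direct approach is the open-loop mean field value below the critical gain and the team value from the critical gain on. In the window between them it is the value of (P$_\rho$).

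The rules that achieve these limits recall $x_0(0)$, and their gains are tuned to the population size. We have not treated rules that use the current states only, followers who use feedback strategies themselves, or nonlinear dynamics. The value above $K_*$ when (A3) fails also remains open.

\end{document}
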